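# Blackwell-Nash Equilibrium for Stochastic Games with Additive Transition Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite $n$-player continuous time stochastic games in which past mixed actions are observed and every transition rate is a sum of terms, each chosen by one player. The class contains all single controller games, and the chain structure is arbitrary. We prove that for all rewards outside the zero set of a nonzero polynomial the game has a Blackwell-Nash equilibrium (BNE): one history dependent strategy profile that is an exact Nash equilibrium, from every initial state, at every sufficiently small discount rate. For each of these rewards, the discrete time version of the game also has a BNE once its stages are short enough, with only realized actions observed. For arbitrary rewards and any $\varepsilon>0$, the continuous time game has one profile against which no player gains more than $\varepsilon$ in total, unnormalized, discounted reward at any sufficiently small discount rate. Examples show that the exceptional set of rewards, the shortness of the stages and the additivity of the rates cannot be dropped.

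## 1 Introduction

A finite Markov decision process has a policy that is optimal at all discount factors near one [2]. The corresponding notion for games is the Blackwell-Nash equilibrium (BNE). Singh, Hemachandra and Rao [14] found a stationary BNE in two player games where one player controls the transitions and the other has additive rewards. Singh and Hemachandra [13] carried this to continuous time. In both time models they also gave a single controller game, with nonadditive rewards, that has no stationary BNE. Their sufficient conditions for general games presuppose a pure stationary equilibrium with a very special Markov chain. Cavounidis et al. [4] proved a folk theorem for Blackwell equilibria of repeated games, where existence is immediate, and noted that existence is a real issue in stochastic games.

Wider existence theorems are known for weaker criteria. Under the average reward criterion, exact equilibria exist in perfect information games and in games with additive rewards and transitions [16]. Flesch, Thuijsman and Vrieze [7] showed that additive transitions alone suffice. Neyman [11] proved that every finite continuous time game has uniform $\varepsilon$-equilibria. At discount rate $\alpha$, his tolerance allows a deviator to gain $\varepsilon/\alpha$ in total reward, and the average criterion does not register any gain of smaller order than $1/\alpha$. A BNE allows no gain.

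In this paper we admit history dependent strategies and assume only that the transition rates are additive across the players. This covers single controller games, games whose controller changes with the state, and games in which each player drives one coordinate of the state, as in the industry models of [5]. We show that the continuous time game has a BNE for all rewards outside an algebraic hypersurface (Theorem 6). For each such reward, the discrete time game has a BNE when its stages are short enough (Theorem 10). For every reward, the gain from deviating in continuous time can be kept below any fixed $\varepsilon>0$ in total reward, at all small discount rates (Theorem 7). All these profiles use threats. They are Nash equilibria, or $\varepsilon$-equilibria, from every initial state, and we do not claim subgame perfection.

The two time models behave differently here, although uniformization makes them equivalent for stationary strategies. We give single controller rates for which every fixed stage length has an open set of rewards without a BNE (Example 11).

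The main difficulty is the chain structure. If every player earned strictly more than his minmax value in the long run, standard trigger strategies would suffice. With transient and absorbing states, a player can be held exactly to that value on an open set of rewards. We therefore divide the states into three groups for each player. His loss from being punished is of order $1/\alpha$ in the first and of order $1$ in the second. In the third the loss is zero, and we show that the prescribed action is already an exact best reply. The idea of combining threats with actions that protect each player's own long run value comes from [16] and [7].

Section 2 treats continuous time games and Section 3 treats discrete time games. Section 4 concludes.

## 2 Continuous time stochastic games

There are players $i=1,\dots,n$, a finite state space $S$ and finite action sets $A^i(s)$. Put $A(s)=\prod_iA^i(s)$ and $N=\sum_s|A(s)|$. Under $a\in A(s)$, player $i$ earns at rate $r^i(s,a)$ and the state jumps to $s'\ne s$ at rate $\mu(s',s,a)\ge0$. The rewards form a vector $r\in\mathbb R^{nN}$. Let $\|\mu\|$ be the largest total jump rate, and for $f\in\mathbb R^S$ put
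$$Q(a)f(s)=\sum_{s'\neq s}\mu(s',s,a)\big(f(s')-f(s)\big).$$
We write $\wp(Y)$ for the probability distributions on $Y$, and extend functions of $a$ multilinearly to mixed action profiles. Vectors carry the maximum norm.

The rates are *additive* if
$$\mu(s',s,a)=\sum_{j=1}^n\mu^j(s',s,a^j).$$
In that case $Q(a)=\sum_jQ^j(a^j)$, where $Q^j$ is formed from $\mu^j$.

As in [11] and [13], the players observe past states and past mixed actions, the latter up to null sets of times. A strategy comes with a *calendar*, which is a locally finite set of dates containing $0$. The player's *review dates* are his calendar dates and the jump times. At each review date he chooses, measurably in the history, a measurable path of mixed actions to follow until his next review date. Stationary and Markov strategies are of this kind. A profile $\sigma$ and an initial state $s$ determine the law of the play $(s_t,x_t)_{t\ge0}$, and the payoff at discount rate $\alpha>0$ is
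$$\gamma^i_\alpha(s,\sigma)=E\int_0^\infty e^{-\alpha t}r^i(s_t,x_t)\,dt .$$

Define the *excess* of $f\in\mathbb R^S$ by
$$D^i_\alpha f(s,x)=r^i(s,x)+Q(x)f(s)-\alpha f(s).$$
By Dynkin's formula, the continuation payoff of player $i$ at a stopping time $\tau$ equals, on $\{\tau<\infty\}$,
$$f(s_\tau)+E\Big[\int_\tau^\infty e^{-\alpha(t-\tau)}D^i_\alpha f(s_t,x_t)\,dt\ \Big|\ \mathcal F_\tau\Big].\tag{1}$$
The formula also holds if $f$ varies with time in an adapted Lipschitz way, provided its time derivative is added to the excess.

A *trigger profile* consists of a common calendar, a prescription of mixed actions as a function of the state path, and a punishment for each player. At the first review date at which some player has departed from the prescription on a set of times of positive measure, the others start punishing him forever. If several have departed, the one with the least index is punished.

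Suppose only player $i$ deviates. Let $\tau$ be the infimum of the times $t$ by which he has departed on a set of positive measure. From $\tau$ until the next review date, the state remains $s_\tau$ and the others follow the prescription. Then the punishment begins. The play before $\tau$ is the prescribed one, so his gain is
$$E\big[e^{-\alpha\tau}(R^{\rm dev}_\tau-R_\tau);\ \tau<\infty\big],\tag{2}$$
where $R^{\rm dev}_\tau$ and $R_\tau$ are his continuation payoffs under the deviation and under the prescription.

### 2.1 Preliminary results and notation

For $f\in\mathbb R^S$ let
$$F^if(s)=\min_{y\in\prod_{j\ne i}\wp(A^j(s))}\ \max_{a^i\in A^i(s)}\big[r^i(s,a^i,y)+Q(a^i,y)f(s)\big].$$
The map $f\mapsto(F^if+\|\mu\|f)/(\alpha+\|\mu\|)$ is a contraction with modulus $\|\mu\|/(\alpha+\|\mu\|)$. Hence the equation $F^if=\alpha f$ has a unique solution $V^i_\alpha$, the discounted minmax value, and
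$$\|V^i_\alpha-f\|\le\|F^if-\alpha f\|/\alpha\qquad\text{for all }f.\tag{3}$$
The function $V^i_\alpha$ is semialgebraic in $(\alpha,r^i)$, and $\alpha V_\alpha^i$ is bounded. So $V_\alpha^i$ has a convergent Puiseux expansion near $\alpha=0$, as in [1].

**Lemma 1.** *Let the rates be additive. For each $i$ there are $v^i,h^i\in\mathbb R^S$ such that $H^i_\alpha:=V^i_\alpha-v^i/\alpha$ tends to $h^i$ as $\alpha\downarrow0$. Put*
$$B^i(s)=\operatorname*{argmax}_{a^i}Q^i(a^i)v^i(s),\qquad M^{ij}(s)=\operatorname*{argmin}_{a^j}Q^j(a^j)v^i(s)\quad(j\ne i),$$
*and $C^i(s)=B^i(s)\times\prod_{j\ne i}M^{ij}(s)$. Let $\operatorname{val}^i_s$ denote the minimum over $\prod_{j\neq i}\wp(M^{ij}(s))$ of the maximum over $B^i(s)$. Then $Q(a)v^i(s)=0$ for $a\in C^i(s)$, and for all small $\alpha$,*
$$\operatorname{val}^i_s\big[r^i(s,\cdot)+Q(\cdot)H^i_\alpha(s)\big]=v^i(s)+\alpha H^i_\alpha(s).\tag{4}$$
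*Equation (4) also holds at $\alpha=0$, with $H^i_0=h^i$.*

*Proof.* Drop the index $i$. Write $V_\alpha=G_\alpha+h+o(1)$, where
$$G_\alpha=\sum_{k=1}^K\alpha^{-\theta_k}e_k,\qquad 1=\theta_1>\dots>\theta_K>0,$$
and put $v=e_1$. At state $s$, order the actions of each player $j$ lexicographically by $(Q^j(a^j)e_k(s))_{k\le K}$. Retain the maximal actions of player $i$ and the minimal actions of the others. The gap in $Q^j(a^j)G_\alpha(s)$ between a discarded action and a retained one tends to infinity, while the other terms in $FV_\alpha(s)$ stay bounded. By additivity, the discarded actions are strictly dominated for small $\alpha$ and can be deleted.

Let $q_k(s)$ be the common value of $Q(a)e_k(s)$ on the retained profiles, and let $\operatorname{val}^*_s$ be the minmax over the retained actions. Then
$$\alpha V_\alpha(s)=\sum_k\alpha^{-\theta_k}q_k(s)+\operatorname{val}^*_s\big[r(s,\cdot)+Q(\cdot)(V_\alpha-G_\alpha)(s)\big].$$
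The left side tends to $v(s)$. Hence every $q_k$ vanishes and $\operatorname{val}^*_s[r+Qh]=v(s)$.

Fix a small $\alpha_1$. For $\alpha\le\alpha_1$ put
$$f_\alpha=G_{\alpha_1}+(1/\alpha-1/\alpha_1)v+h=v/\alpha+\tilde h,$$
where $\tilde h$ does not depend on $\alpha$. Adding a nonnegative multiple of $v$ does not reduce any gap, so the same actions are dominated in $Ff_\alpha$. Therefore $Ff_\alpha=v$, and (3) gives $\|V_\alpha-f_\alpha\|\le\|\tilde h\|$. Thus $V_\alpha-v/\alpha$ is bounded, and $e_k=0$ for $k\ge2$. The retained sets are then $B^i(s)$ and $M^{ij}(s)$, and all the assertions follow. ∎

Additivity gives the following **sign rule**. If $x^i$ is supported in $B^i(s)$, then $Q(x)v^i(s)\ge0$. If $x^j$ is supported in $M^{ij}(s)$ for all $j\ne i$, then $Q(x)v^i(s)\le0$. In either case, equality holds exactly when $x$ is supported in $C^i(s)$.

Let $\Bbbk$ be the countable field of real numbers that are algebraic over the field generated by the numbers $\mu^j(s',s,a^j)$. A vector is *generic* if its coordinates are algebraically independent over $\Bbbk$. Almost every vector is generic. We use the Tarski-Seidenberg theorem and the following standard consequences of the dimension theory of semialgebraic sets [3].

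**A1.** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. If the set is defined over $\Bbbk$, the polynomial can be taken over $\Bbbk$.

**A2.** A semialgebraic set over $\Bbbk$ that contains a generic point contains a neighbourhood of it. A semialgebraic map over $\Bbbk$ is continuous at generic points.

**A3.** The value at $z$ of a semialgebraic function over $\Bbbk$ is algebraic over $\Bbbk(z)$.

The maps $r^i\mapsto v^i$ and $r^i\mapsto h^i$ are semialgebraic over $\Bbbk$.

The next lemma concerns one-shot games. Its last step is a form of the generic inefficiency of Nash equilibria, due to Dubey [6].

**Lemma 2.** *Consider a finite game with action sets $B^i$ and payoffs $u^i$. Fix a profile $a_0$, and suppose that the numbers $u^i(a)-u^i(a_0)$, over all $i$ and $a\ne a_0$, are algebraically independent over $\mathbb Q$. Then there is a mixed profile $x$, with supports $Y^j$, that is either a strict pure Nash equilibrium or satisfies*
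$$u^i(x)>\min_{y\in\prod_{j\neq i}\wp(Y^j)}\ \max_{a^i\in B^i}u^i(a^i,y)\qquad\text{for every }i.\tag{5}$$

*Proof.* Suppose the payoff differences satisfy $e$ independent linear equations whose coefficients lie in a field of transcendence degree $t$. Solving for $e$ of the differences and comparing transcendence degrees gives $e\le t$. We use this count twice.

Let $z$ be a Nash equilibrium. If it is pure, it is strict, because no player has two equal payoffs. Otherwise let $Y^j$ be its supports, $J=\{j:|Y^j|\ge2\}$ and $d=\sum_j(|Y^j|-1)$. The absence of ties gives $|J|\ge2$. Fix $c_0^j\in Y^j$, and for $c\in B^j\setminus\{c_0^j\}$ put
$$\partial_{j,c}u^i=u^i(c,z^{-j})-u^i(c^j_0,z^{-j}).$$
These are linear functionals of the payoff differences. They are linearly independent over all $(i,j,c)$, as one sees by evaluating them on the payoffs $u^i=\mathbf 1\{a^j=c\}$. Their coefficients lie in $\mathbb Q(z)$, which has transcendence degree at most $d$. Equilibrium gives the $d$ equations $\partial_{j,c}u^j=0$, $c\in Y^j\setminus\{c_0^j\}$. By the count, no other $\partial_{j,c}u^i$ vanishes.

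**Case I:** $i\notin J$. Player $i$ has a unique best reply to $z^{-i}$, and it remains his best reply nearby. His payoff has a nonzero derivative along $\wp(Y^j)$ for $j\in J$. So $z^{-i}$ does not attain the minimum in (5), and (5) holds for $i$ at $z$ and near $z$.

**Case II:** $i\in J$. The weak form of (5) holds at $z$. We claim that the gradients at $z$ of the functions $u^i$, $i\in J$, on $\prod_j\wp(Y^j)$ are linearly independent. Each of them is nonzero. So a nontrivial relation has at least two nonzero coefficients $\ell_i$, and we normalize one of these to $1$. The relation gives the $d$ nontrivial equations
$$\sum_{i\in J\setminus\{j\}}\ell_i\,\partial_{j,c}u^i=0,\qquad j\in J,\ c\in Y^j\setminus\{c^j_0\}.$$
These and the equilibrium equations involve disjoint sets of functionals, so they are $2d$ independent equations. Their coefficients generate a field of transcendence degree at most $d+|J|-1<2d$, a contradiction.

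A small move from $z$ within its supports therefore raises $u^i$ for all $i\in J$. The resulting profile satisfies (5). ∎

### 2.2 Blackwell-Nash equilibrium in continuous time

**Definition 3.** A profile $\sigma$ is a *total $\varepsilon$-BNE* if there is $\alpha_0>0$ such that
$$\gamma^i_\alpha(s,\hat\sigma^i,\sigma^{-i})\le\gamma^i_\alpha(s,\sigma)+\varepsilon$$
for all $\alpha\in(0,\alpha_0]$, all $s$, all $i$ and all strategies $\hat\sigma^i$. It is a *BNE* if this holds with $\varepsilon=0$.

The condition concerns each player separately, so the players need not share a discount rate.

#### 2.2.1 Sufficient conditions for a BNE

Let $x$ be a stationary profile and $W^i_\alpha$ its payoff vector, so that $D^i_\alpha W^i_\alpha(s,x(s))=0$. A set of states is *closed* if the chain generated by $x$ cannot leave it. Given closed sets $Z\subseteq T$, possibly empty, put
$$\omega_\alpha(s)=\begin{cases}0,&s\in Z,\\ 1,&s\in T\setminus Z,\\ 1/\alpha,&s\notin T.\end{cases}$$

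We call $x$ *enforceable* if there are $\kappa,\Gamma>0$ and $\alpha_0\in(0,1]$ with the following property. For each player $i$ there are closed sets $Z\subseteq T$, a stationary profile $y$ of his opponents, and vectors $U_\alpha\in\mathbb R^S$, $0<\alpha\le\alpha_0$, such that for all $s$, all $\hat a^i\in A^i(s)$ and all $a$ in the support of $x(s)$:

**P1.** $D^i_\alpha U_\alpha(s,\hat a^i,y(s))\le0$.

**P2.** $W^i_\alpha(s)-U_\alpha(s)\ge\kappa\,\omega_\alpha(s)$.

**P3.** $D^i_\alpha U_\alpha(s,\hat a^i,a^{-i})\le\Gamma\omega_\alpha(s)$.

**P4.** $|D^i_\alpha W^i_\alpha(s,a)|\le\Gamma\omega_\alpha(s)$.

Condition P4 is used only in discrete time.

**Theorem 4.** *If $x$ is enforceable, the continuous time game has a BNE under which $x$ is played.*

*Proof.* Take the trigger profile that prescribes $x$, punishes each player with his profile $y$, and has calendar $\{0,\delta,2\delta,\dots\}$ with $\delta=\kappa/\Gamma$. Let player $i$ first depart at $\tau$, and apply (1) with $f=U_\alpha$. By P3, the excess is at most $\Gamma\omega_\alpha(s_\tau)$ until the next review date. By P1, it is nonpositive afterwards. Hence, by P2,
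$$R^{\rm dev}_\tau\le U_\alpha(s_\tau)+\delta\Gamma\omega_\alpha(s_\tau)\le W^i_\alpha(s_\tau)=R_\tau .$$
The gain (2) is nonpositive for every $\alpha\le\alpha_0$. ∎

**Example 5.** The continuous time counterexample of [13] has two states. In state 1 the rewards are
$$\begin{pmatrix}(4,9)&(6,3)\\(5,4)&(4,5)\end{pmatrix}.$$
The second column leads to state 2 at rate one, and the first causes no jump. State 2 pays $(6,7)$ and returns to state 1 at rate one.

Let $x$ use the first row and give the columns equal weight. Its average rewards are $16/3$ and $19/3$. The first column holds player 1 to an average of $5$, and the row mixture $(1/3,2/3)$ holds player 2 to $17/3$. So $x$ is enforceable, with $T=\emptyset$ and with $U_\alpha$ the best reply value against these punishments. The game has a BNE, although it has no stationary one.

#### 2.2.2 Games with additive rates

**Theorem 6.** *Fix the players, states, actions and additive rates. There is a nonzero polynomial $\Pi$ on $\mathbb R^{nN}$ such that every game with $\Pi(r)\neq0$ has an enforceable stationary profile. In particular, the continuous time game has a BNE for an open dense set of rewards of full Lebesgue measure.*

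*Proof.* The rewards that admit an enforceable profile form a semialgebraic set, by the Tarski-Seidenberg theorem. Generic rewards are dense. By A1 and Theorem 4, it is enough to find an enforceable profile when $r$ is generic.

**Step 1: the local games are generic.** Let
$$E^i=\{\varphi\in\mathbb R^S:\ Q(a)\varphi(s)=0\text{ for all }s\text{ and all }a\in C^i(s)\}.$$
This subspace is defined over $\Bbbk$ and contains $v^i$. Choose a complement of $E^i$ defined over $\Bbbk$, and let $g^i$ be the projection of $h^i$ on it along $E^i$. For every $a\in A(s)$ put
$$u^i(s,a)=r^i(s,a)+Q(a)g^i(s)-v^i(s).\tag{6}$$
Since $h^i-g^i\in E^i$, Lemma 1 gives
$$\operatorname{val}^i_su^i(s,\cdot)=0.\tag{7}$$

Fix $a_0(s)\in\prod_iB^i(s)$. We claim that the $n(N-|S|)$ differences $u^i(s,a)-u^i(s,a_0(s))$, $a\neq a_0(s)$, are algebraically independent over $\Bbbk$. Let $t$ be their transcendence degree. By (7) and A3, every $u^i(s,a)$ is algebraic over the field they generate over $\Bbbk$. The vectors $v^i$ and $g^i$ lie in complementary subspaces defined over $\Bbbk$, so together they are described by $|S|$ numbers. Equation (6) recovers $r$ from $u$, $v$ and $g$. Hence $nN\le t+n|S|$, which proves the claim.

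**Step 2: the profile $x$.** At each state $s$, apply Lemma 2 to the game with action sets $B^i(s)$ and payoffs $u^i(s,\cdot)$. Call the result $x(s)$.

We show that $x$ is enforceable. Fix a player $i$ and drop his index. By the sign rule, $Q(x)v\ge0$. Call $s$ *conserving* if $Q(x)v(s)=0$, that is, if $x(s)$ is supported in $C(s)$. At a conserving state, Lemma 2 and (7) give $u(s,x(s))\ge0$. They also show that if equality holds there, then $x(s)$ is pure and
$$u(s,a^i,x^{-i}(s))<0\qquad\text{for all }a^i\in B(s)\setminus\{x^i(s)\}.\tag{8}$$

**Step 3: the sets $T$ and $Z$.** Let $P^*=\lim_{t\to\infty}e^{tQ(x)}$, and write $r(x)$ and $u(x)$ for the vectors induced by $x$. The Laurent expansion of the resolvent gives
$$W_\alpha=w/\alpha+b+O(\alpha),\qquad w=P^*r(x),\qquad r(x)+Q(x)b=w.$$
Since $P^*Q(x)=0$ and $Q(x)v\ge0$, all recurrent states are conserving. So $P^*u(x)\ge0$. By (6),
$$w-v=P^*u(x)+\int_0^\infty e^{tQ(x)}Q(x)v\,dt\ \ge\ 0 .$$

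Put $T=\{s:w(s)=v(s)\}$. A state lies in $T$ exactly when all states reachable from it, itself included, are conserving and $u(x)$ vanishes at the recurrent ones. Thus $T$ is closed, and $u(x)\ge0$ on $T$.

Let $Z$ be the set of $s\in T$ such that $u(x)$ vanishes at all states reachable from $s$. Then $Z$ is closed and contains every recurrent class in $T$. On $Z$ the profile $x$ is pure and (8) holds.

**Step 4: extending harmonic functions.** Call $\varphi$ *harmonic* on a closed set if $Q(x)\varphi=0$ there. Let $K_1,\dots,K_l$ be the recurrent classes in $T$. A harmonic function on $T$, or on $Z$, is constant on each $K_m$ and is determined by these $l$ constants. Every element of $E$ is harmonic on $T$. In particular, an element of $E$ that vanishes on $Z$ vanishes on $T$.

The vectors of constants arising from $E$ form a subspace of $\mathbb R^l$ defined over $\Bbbk$. It contains the vector arising from $v$, whose entries are the average rewards of $x$ on $K_1,\dots,K_l$. Since $x$ is pure on these classes, the entries are nonzero linear forms over $\Bbbk$ in disjoint sets of rewards. By genericity they are linearly independent over $\Bbbk$. The subspace is therefore all of $\mathbb R^l$. So there is a linear map $\mathcal E$ that extends each harmonic function on $Z$ to an element of $E$. If $Z$ is empty, we take $\mathcal E=0$.

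**Step 5: a perturbed minmax problem.** We compute the punishment for the reward
$$r^+(s,a)=r(s,a)+\eta\,\mathbf 1\{s\notin Z\},$$
where $\eta>0$ is small. This will give a margin that absorbs errors of order $\alpha$. Mark by $+$ the objects attached to $r^+$, using the projection fixed in Step 1.

By A2, the following hold for small $\eta$. The sets $B(s)$ and $M^{ij}(s)$ are unchanged. The vectors $v^+,g^+,u^+$ tend to $v,g,u$ as $\eta\downarrow0$. The identities $u(s,x(s))=0$, $s\in Z$, persist for $u^+$, because they concern fixed pure profiles and so are semialgebraic conditions over $\Bbbk$.

On $Z$ we thus have $r(x)+Q(x)g^+=v^+$ and $Q(x)v^+=0$. Applying $P^*$ gives $v^+=w=v$ on $Z$. Since $v^+-v\in E$, Step 4 gives $v^+=w$ on all of $T$. Moreover, $b-g$ and $b-g^+$ are harmonic on $Z$. Put
$$f=g+\mathcal E\big((b-g)|_Z\big),\qquad f^+=g^++\mathcal E\big((b-g^+)|_Z\big).$$
Both equal $b$ on $Z$, and $f^+\to f$ as $\eta\downarrow0$.

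On $T$ we have $Q(x)(b-f)=-u(x)$, and the chain started in $T$ enters $Z$ almost surely. Therefore
$$b-f=\int_0^\infty e^{tQ(x)}u(x)\,dt\qquad\text{on }T.$$
By the definition of $Z$, this is positive on $T\setminus Z$. We can now fix $\eta$ so small that (8) holds for $u^+$ on $Z$ and
$$w>v^+\ \text{ off }T,\qquad b>f^+\ \text{ on }T\setminus Z.\tag{9}$$

**Step 6: verification of P1–P4.** For $s\in Z$ put $y(s)=x^{-i}(s)$ and $U_\alpha(s)=W_\alpha(s)$. For $s\notin Z$ let $y(s)$ attain the minimum in $\operatorname{val}_su^+(s,\cdot)=0$, and put $U_\alpha(s)=v^+(s)/\alpha+f^+(s)$. Then $U_\alpha=v^+/\alpha+f^++O(\alpha)$ on all of $S$. Hence, for every $a\in A(s)$,
$$D_\alpha U_\alpha(s,a)=Q(a)v^+(s)/\alpha+O(1).\tag{10}$$
Since $v^+$ and $f^+-g^+$ lie in $E$, for $a\in C(s)$ we have
$$D_\alpha U_\alpha(s,a)=u^+(s,a)-\eta\,\mathbf 1\{s\notin Z\}+O(\alpha).\tag{11}$$

To check P1 for small $\alpha$, distinguish four cases.

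- If $\hat a^i\notin B(s)$, the excess is negative by (10) and the sign rule.
- If $\hat a^i\in B(s)$ and $s\notin Z$, it is at most $-\eta+O(\alpha)$ by (11).
- If $\hat a^i\in B(s)\setminus\{x^i(s)\}$ and $s\in Z$, it is negative by (11) and (8) for $u^+$.
- If $\hat a^i=x^i(s)$ and $s\in Z$, it is exactly zero, because $Z$ is closed and $U_\alpha=W_\alpha$ on $Z$.

Condition P2 follows from (9), from $v^+=w$ on $T$, and from $U_\alpha=W_\alpha$ on $Z$.

Off $T$, conditions P3 and P4 hold because $U_\alpha$ and $W_\alpha$ are $O(1/\alpha)$. On $Z$ the profile $x$ is pure, so P3 is P1 and P4 is the equation defining $W_\alpha$. Finally, let $s\in T\setminus Z$ and let $a$ be in the support of $x(s)$. Then $a\in C(s)$, so P3 follows from (10) and the sign rule. The jumps under $a$ stay in $T$, where $w=v$. Hence $Q(a)w(s)=0$ and $D_\alpha W_\alpha(s,a)=O(1)$, which is P4.

There are finitely many players, so $\kappa$, $\Gamma$ and $\alpha_0$ can be chosen in common. ∎

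#### 2.2.3 Arbitrary rewards

For the remaining rewards a BNE may not exist, but the failure can be made arbitrarily small in total reward.

**Theorem 7.** *Every continuous time game with additive rates has a total $\varepsilon$-BNE for every $\varepsilon>0$.*

The proof applies the counter of Mertens and Neyman [8] to the bounded part $H_\alpha$ of the minmax value. Thuijsman and Vrieze [17] outlined a related value theorem for zero-sum total reward games, and Nowak [9] studied sensitive optimality in ergodic games. One-shot games with minmax continuation values are due to Solan and Vieille [15]. Neyman [12] combines them with Mertens-Neyman counters and observed mixed actions, under average criteria.

*Proof.* Let $\varepsilon\le1/2$. The positive constants $\Gamma_1,\dots,\Gamma_4$ and $\kappa$ below depend only on the game. We bound the gain by a constant multiple of $\varepsilon$, which is enough.

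**Step 1: the counters.** The Puiseux expansions give $\theta\in(0,1)$ with $\|\partial_\lambda H^i_\lambda\|=O(\lambda^{\theta-1})$ for all $i$. Choose $1<\nu<1/(1-\theta)$ and $1/\nu<\chi<1$. Put
$$\lambda(m)=m^{-\nu},\qquad\Lambda(m)=\int_m^\infty\lambda(m')\,dm'.$$
Then $\|\partial_mH^i_{\lambda(m)}\|=O(m^{-\nu\theta-1})=o(\lambda(m))$. Choose $m_0$ so large that for all $i$ and all $m\ge m_0$, equation (4) holds at $\lambda(m)$ and
$$\|H^i_{\lambda(m)}-h^i\|\le\frac\varepsilon2,\qquad(1+\|h^i\|)\,\|\partial_mH^i_{\lambda(m)}\|\le\frac\varepsilon2\lambda(m),$$
$$\Lambda(m_0)\le\varepsilon,\qquad\int_0^\infty\lambda(m_0+t^\chi)\,dt\le\varepsilon.$$
From now on $\alpha\le\min\{1,\lambda(m_0)\}$ is small.

The counter $m^i_t$ of player $i$ starts at $m_0$ and is continuous in $t$. During a stay in state $s$ that begins at $t_0$, it is given by
$$m^i_t=\min\Big\{\max\big\{m^i_{t_0}+(\varepsilon-h^i(s))(t-t_0),\ m_0\big\},\ m_0+t^\chi\Big\}.$$

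**Step 2: the prescription.** At time $t$ in state $s$, take a Borel selection $z_t$ of a Nash equilibrium of the one-shot game with action sets $B^i(s)$ and payoffs $r^i(s,a)+Q(a)H^i_{\lambda(m^i_t)}(s)$. Prescribe
$$x^j_t=(1-\varepsilon e^{-t})z^j_t+\varepsilon e^{-t}\,\mathrm{uniform}(B^j(s)).$$

Fix $i$ and drop his index. Write $\lambda=\lambda(m_t)$, $H=H_\lambda(s)$ and $c_t=Q(x_t)v(s)\ge0$. By additivity, the mass that the opponents put outside the sets $M^{ij}(s)$ is at most a constant times $c_t$. Also, $x^i_t$ is a best reply within $B(s)$ to $x^{-i}_t$, up to a constant times $\varepsilon e^{-t}$. So (4) gives
$$r(s,x_t)+Q(x_t)H_\lambda(s)-v(s)\ge\lambda H-\Gamma_1(c_t+\varepsilon e^{-t}).$$
We take $\Gamma_1\ge\|h\|+2$ and apply (1) to
$$\Phi_t=\frac v\alpha+H_{\lambda(m_t)}-\Lambda(m_t)-\alpha(m_t-m_0)-2\varepsilon-\Gamma_1\int_t^\infty\big(\varepsilon e^{-t'}+\lambda(m_0+t'^\chi)\big)dt'.$$
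Put $\rho=H+\dot m_t$, and note that $|\dot m_t|\le1+\|h\|$. For $\alpha\le1/(2\Gamma_1)$, the excess of $\Phi_t$, including its time derivative, is at least
$$\frac{c_t}{2\alpha}+\Big[(\lambda-\alpha)\rho-\frac{\lambda\varepsilon}2+2\alpha\varepsilon\Big]+\Gamma_1\lambda(m_0+t^\chi).\tag{12}$$
For almost every $t$, one of three cases holds.

- The counter moves freely. Then $\varepsilon/2\le\rho\le3\varepsilon/2$, and the bracket is nonnegative.
- It rests at $m_0$. Then $h(s)\ge\varepsilon$, $\rho\ge\varepsilon/2$ and $\lambda\ge\alpha$, and the bracket is nonnegative.
- It follows the concave upper barrier. Then $0\le\dot m_t\le\varepsilon-h(s)$, so $-\|h\|-1\le\rho\le3\varepsilon/2$. The bracket is at least $-\Gamma_1\lambda$, which the last term of (12) offsets.

The excess is therefore at least $c_t/(2\alpha)$.

Let $L$ be the set of states at which $B^j(s)\not\subseteq M^{ij}(s)$ for some $j\ne i$. At such a state, the uniform part of the prescription makes $c_t$ at least a positive constant times $\varepsilon e^{-t}$. The state stays unchanged for one more unit of time with probability at least $e^{-\|\mu\|}$. Hence the prescribed continuation payoff satisfies
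$$R_t\ge\frac{v(s_t)}\alpha+h(s_t)-\Gamma_2\varepsilon-\alpha t^\chi+\frac{\kappa\varepsilon e^{-t}}\alpha\mathbf 1\{s_t\in L\}.\tag{13}$$

**Step 3: the punishment.** The opponents start a new counter at $m_0$. It has velocity $\varepsilon+h(s_t)$, lower barrier $m_0$, and no upper barrier. They play a Borel selection of minimizers in (4) at $\lambda(m_t)$. Consider
$$\Psi_t=v/\alpha+H_{\lambda(m_t)}+\Lambda(m_t)+\alpha(m_t-m_0)+2\varepsilon.$$
For an action in $B(s)$, the excess of $\Psi_t$ is at most minus the bracket in (12), now with $\rho=\dot m_t-H$. The first two cases above, with $-h$ in place of $h$, show that this bracket is nonnegative. For an action outside $B(s)$, the sign rule contributes a negative term of order $1/\alpha$, and the other terms are bounded above. So the excess is nonpositive for small $\alpha$. By (1), a player punished from state $s$ gets at most $v(s)/\alpha+h(s)+4\varepsilon$.

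**Step 4: the calendar.** Let $t_0=0$ and $t_{k+1}=t_k+\delta e^{-t_k-1}$, where $\delta\le1$. These dates tend to infinity, and a departure at $\tau$ is noticed within time $\delta e^{-\tau}$. Until then, the sign rule bounds the excess of $v/\alpha+h$ by $\Gamma_3(1+\mathbf 1\{s_\tau\in L\}/\alpha)$. Thus
$$R^{\rm dev}_\tau\le\frac{v(s_\tau)}\alpha+h(s_\tau)+4\varepsilon+\Gamma_3\delta+\frac{\Gamma_3\delta e^{-\tau}}\alpha\mathbf 1\{s_\tau\in L\}.$$
Choose $\delta$ with $\Gamma_3\delta\le\varepsilon\min\{1,\kappa\}$. By (13), $R^{\rm dev}_\tau-R_\tau\le\Gamma_4\varepsilon+\alpha\tau^\chi$. Since $e^{-\alpha\tau}(\alpha\tau)^\chi\le1$, the gain (2) is at most $\Gamma_4\varepsilon+\alpha^{1-\chi}$. The profile does not depend on $\alpha$, so the theorem follows. ∎

#### 2.2.4 Counterexamples

The first example shows that Theorem 6 cannot hold for all rewards, even with a single controller.

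**Example 8.** There is one live state and one absorbing state. The absorbing state has a single action profile and pays zero. At the live state,
$$r^1=-r^2=\begin{pmatrix}2&0\\0&4\end{pmatrix},$$
and absorption occurs at rate 1 under the first column and at rate 2 under the second. Let $p$ and $q$ be the weights on the first row and the first column. Let $f_\alpha$ equal $4/(4+3\alpha)$ at the live state and zero at the other. At the live state,
$$D^1_\alpha f_\alpha=(p-p_\alpha)(6q-4),\qquad p_\alpha=\frac{2+2\alpha}{4+3\alpha}.\tag{14}$$
By (1), $f_\alpha$ is the value, so an equilibrium strategy of player 1 must guarantee it.

Let $p(t)$ be the path that player 1 chooses at date $0$. Until player 1's next review date, player 2 can make (14) negative whenever $p(t)\ne p_\alpha$. Afterwards he can make it zero by playing $q=2/3$. Hence $p(t)=p_\alpha$ almost everywhere on an initial interval. Since $p_\alpha$ is strictly increasing in $\alpha$, no profile is an equilibrium at two discount rates.

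The second example shows that Theorems 6 and 7 both fail for general rates.

**Example 9.** At the live state each of two players chooses $+1$ or $-1$, and $r^1=-r^2$ equals the action of player 2. A jump occurs at rate one. If the actions agree, it leads to an absorbing state paying $(1,-1)$. Otherwise it leads to an absorbing state paying $(-1,1)$. Each absorbing state has a single action profile. We show that no game with nearby rewards has a total $\frac12$-BNE.

After a positive affine change of each player's rewards, with slope close to one, a nearby game has the same absorbing rewards and its live rewards are within a small $\eta$ of those above. A total $\frac12$-BNE becomes a total $\frac23$-BNE. Let $\xi_t$ and $\zeta_t$ be the mean actions of players 1 and 2 while no jump has occurred. The two payoffs are within $\eta$ of $J$ and $-J$, where
$$J=\int_0^\infty e^{-(1+\alpha)t}\,\zeta_t\,(1+\xi_t/\alpha)\,dt.$$
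Player 1 secures $-\eta$ by playing $\xi_t=-\alpha$. So under a total $\frac23$-BNE, player 2 gets at most $\frac23+3\eta$ for small $\alpha$.

Player 2 can adopt the calendar of player 1 and compute the path that player 1 is about to follow. Let him play $\zeta_t=1$ when $\xi_t<0$ and $\zeta_t=-1$ otherwise. The resulting play does not depend on $\alpha$. If $\xi_t=0$ almost everywhere, then $-J\to1$ as $\alpha\downarrow0$. Otherwise $-J\to\infty$. For $\eta<1/12$, player 2 thus gains at least $\frac13-4\eta-o(1)>0$, which already excludes a BNE.

The same comparison applies to a total $\varepsilon'$-BNE of the rescaled game. Player 2 gets at most $\varepsilon'+3\eta$ and can deviate to get at least $1-\eta-o(1)$, so $2\varepsilon'\ge1-4\eta$. This excludes every tolerance below $\frac12-2\eta$, but not the tolerance $\frac12$ announced above. What the example proves is therefore the following: **for each fixed $\varepsilon<\frac12$, all rewards in some neighbourhood of these have no total $\varepsilon$-BNE.**

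## 3 Discrete time stochastic games

Let $\delta>0$ satisfy $\delta\|\mu\|\le1$. The game $G_\delta$ has the same states, actions and rewards as before, and it moves from $s$ to $s'\neq s$ with probability $\delta\mu(s',s,a)$. It is the uniformization of the continuous time game with constant $1/\delta$, or the game with stage duration $\delta$ in the sense of [10]. The players observe past states and realized actions, and use behavior strategies. A BNE is a profile that is a Nash equilibrium from every state at all discount factors $\beta$ close enough to one.

Put $\beta=1/(1+\alpha\delta)$ and multiply all payoffs by $\delta\beta$. For every $f\in\mathbb R^S$, telescoping gives the analogue of (1):
$$E\sum_{t\ge0}\delta\beta^{t+1}r^i(s_t,a_t)=f(s_0)+E\sum_{t\ge0}\delta\beta^{t+1}D^i_\alpha f(s_t,a_t).\tag{15}$$
The same identity holds for the continuation after any history.

### 3.1 Blackwell-Nash equilibrium in discrete time

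Mixed actions cannot be monitored in $G_\delta$. We replace them by deterministic schedules, one for each state.

**Theorem 10.** *Let the rates be additive and let $\Pi(r)\ne0$, with $\Pi$ as in Theorem 6. There is $\delta_0>0$, depending on the rates and rewards, such that $G_\delta$ has a BNE for every $\delta\le\delta_0$. Only pure actions are used on the equilibrium path.*

*Proof.* Let $x$ be enforceable, and let $x(s,a)$ be the probability that $x(s)$ gives to $a$. For each $s$ we build a sequence of profiles from the support of $x(s)$. Let $e_m(a)$ be the number of occurrences of $a$ among its first $m$ terms, minus $m\,x(s,a)$. As term $m+1$, choose a profile in the support with $e_m(a)<x(s,a)$. One exists because $\sum_ae_m(a)=0$. By induction $e_m(a)\le1$, and so $\sum_a|e_m(a)|\le2|A(s)|$.

We have $\sum_ax(s,a)D^i_\alpha W^i_\alpha(s,a)=0$. By P4, the sum of $D^i_\alpha W^i_\alpha(s,\cdot)$ over any block of consecutive terms of the sequence is therefore at most $4|A(s)|\Gamma\omega_\alpha(s)$ in absolute value.

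Prescribe the $m$th term of the sequence for $s$ at the $m$th stage spent in $s$. The first player to depart is punished with his profile $y$ from the next stage on.

Fix $i$, a rate $\alpha\le\alpha_0$, and a history without departures that ends in $s$. Since $Z$ and $T$ are closed, every state $s'$ visited later under the prescription has $\omega_\alpha(s')\le\omega_\alpha(s)$. Apply (15) with $f=W^i_\alpha$ and group the terms by state. The weights $\beta^{t+1}$ are decreasing, so Abel summation along each play shows that the prescribed continuation payoff is at least
$$W^i_\alpha(s)-4N\delta\Gamma\omega_\alpha(s).$$
If player $i$ departs at this stage, then (15) with $f=U_\alpha$, together with P3 and P1, bounds his continuation payoff by
$$U_\alpha(s)+\delta\Gamma\omega_\alpha(s).$$
By P2, the departure is unprofitable when $(4N+1)\delta\Gamma\le\kappa$. Conditioning on the first departure shows that the profile is a Nash equilibrium for every $\beta\in[1/(1+\alpha_0\delta),1)$. ∎

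No single stage length works for almost all rewards.

**Example 11.** Take the rates of Example 8 and any $\delta\le1/2$. We show that $G_\delta$ has no BNE for any rewards close enough to those of Example 8.

By subtracting a constant from each player's rewards, we may assume that the absorbing state pays zero and that the live rewards are within a small $\eta$ of the original ones. The expected number of live stages is at most $1/\delta$, so the payoffs in (15) change by at most $\eta$. Each strategy in an equilibrium is therefore $4\eta$-optimal in the original zero-sum game.

Let $p$ and $q$ be the first-stage weights in a BNE, starting from the live state. Either player can exploit the other at the first stage and then make (14) vanish forever. Using (15) and letting $\alpha\downarrow0$, we obtain
$$2\delta\,|p-\tfrac12|\le4\eta,\qquad\tfrac12\delta\,|6q-4|\le4\eta.$$
For small $\eta$, player 2 thus uses both columns at the first stage. He must be indifferent between them for all $\beta$ near one.

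We now use the power series argument of [4]. His two unscaled payoffs are power series in $\beta$ that agree on an interval, so their constant terms agree. These terms are his first-stage rewards against $p$. They are close to $-1$ and $-2$, a contradiction.

## 4 Conclusions

With additive transition rates, and for rewards outside an algebraic hypersurface, an exact Blackwell-Nash equilibrium exists in continuous time and in discrete time with short enough stages. This holds for any number of players and any chain structure, with no additivity of rewards. For all rewards, the continuous time game with additive rates has a total $\varepsilon$-BNE for every $\varepsilon>0$.

We do not know whether the last statement holds in discrete time at a fixed stage length. It also remains to characterize the rates under which almost all rewards admit a BNE. Additivity is sufficient, and Example 9 shows that some restriction is needed.
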